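# SGD Learns One-Layer Networks in WGANs with Narrow Generators and Dimension-Free Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Lee, Dimakis and Daskalakis showed that stochastic gradient descent-ascent on a Wasserstein GAN with a quadratic discriminator learns a one-layer generator with $d$ outputs. Their theorem requires the trained generator to have $d$ latent variables, and its sample size, batch size and number of steps grow polynomially with $d$. We remove $d$ from all four quantities. If the target has $k_0$ latent variables, then $O(\min\{k_0,\epsilon^{-2}\})$ latent variables and $O(\epsilon^{-2})$ samples suffice to recover its Gram matrix to root-mean-square error $\epsilon$. Both bounds are optimal up to a factor depending on the activation. Training uses single-sample updates, may start anywhere, and takes time linear in $d$.

## 1 Introduction

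Generative adversarial networks (Goodfellow et al., 2014), including Wasserstein GANs (WGANs; Arjovsky et al., 2017), fit a generator to data by training it against a discriminator. Practical generators are narrow: about a hundred latent variables may produce an image with thousands of coordinates. The training problem is nonconvex, and global guarantees are known only for simple architectures.

Lei et al. (2019) gave the first such guarantee for nonlinear generators. Their target is the law of $\phi(A^*z)$, where $z$ is standard Gaussian and $A^*\in\mathbb R^{d\times k_0}$ has known row norms, normalized to one. The activation $\phi$ is Lipschitz, smooth, odd up to a constant, and has a nonzero first Hermite coefficient. Their Theorem 4 says that noisy projected stochastic gradient descent-ascent (SGDA) finds $A\in\mathbb R^{d\times k}$ with
$$\|AA^\top-A^*A^{*\top}\|_F=O(\epsilon_0).$$
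It uses $\tilde O(d^5/\epsilon_0^2)$ samples and batches of size $O(d^5/\epsilon_0)$, and it assumes $k=d$.

The last assumption is needed in their proof even if $k_0=1$, although their experiments use narrow generators. The later guarantee of Kontonis et al. (2020) also concerns square weight matrices. This leaves the following question.

> *Can SGDA train a generator whose latent dimension is comparable to that of the target, with a number of samples and steps that does not depend on the output dimension?*

**Our contributions.** We answer yes, for the same game. We measure error by $\frac1d\|AA^\top-A^*A^{*\top}\|_F$, the root-mean-square error of the Gram matrix. For error $O(\epsilon)$ and constant failure probability, the comparison is as follows.

| | Lei et al. (2019), with $\epsilon_0=\epsilon d$ | Theorem 3 |
|---|---|---|
| Latent dimension $k$ | $d$ | any $k\ge\min\{d,\,Ck_0,\,C\epsilon^{-2}\}$ |
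| Samples | $\tilde O(d^3/\epsilon^2)$ | $O(1/\epsilon^2)$ |
| Batch size | $O(d^4/\epsilon)$ | $1$ |
| Steps | $\mathrm{poly}(d,1/\epsilon)$ | $\mathrm{poly}(k,1/\epsilon)$, each of cost $O(dk)$ |

Here $C$ depends only on $\phi$. On the absolute scale $\epsilon_0$, our sample size is $O(d^2/\epsilon_0^2)$. The activation need not be odd, and a gated version of the discriminator handles ReLU. The result rests on two arguments.

1. A constant-factor excess of latent dimension removes all spurious second-order stationary points, despite the $d$ norm constraints (Theorem 2). This factor must depend on the activation (Theorem 1).
2. Saddle points can be escaped in a number of steps independent of $d$ (Lemma 8). Isotropic noise excites instabilities of individual rows, and the gradient of a random linear discriminator excites the collective ones.

## 2 Related Work

### 2.1 Optimization viewpoint

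Feizi et al. (2017) analyze linear generators with quadratic discriminators. Kontonis et al. (2020) analyze nested SGDA for the standard GAN objective. They assume an invertible weight matrix, close to the identity after preconditioning, and an activation invertible with constant probability. They obtain total variation error $\epsilon$, a different guarantee from ours, using $\tilde O(d^2/\epsilon^2)$ samples and $\tilde O(d^4/\epsilon^6)$ updates. Li and Dou (2020) and Allen-Zhu and Li (2021) treat deeper generators under additional structural assumptions.

The landscape analysis of Lei et al. uses the square factorization argument of Journée et al. (2010). The closest precedent for Theorem 2 is Zhang (2021, 2022). He shows that constant-factor overparameterization suffices for unconstrained factorizations of well-conditioned convex losses. Our loss is constrained, and it need not be convex in the Gram matrix. We combine his use of the spare latent directions with an alignment inequality of Ge et al. (2017) and with random tangent directions, as used by Mei et al. (2017) and McRae and Boumal (2024). Criscitiello et al. (2024, 2025) study related landscapes in synchronization and sensor network localization.

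Isotropic noise escapes saddles in a number of steps polynomial (Ge et al., 2015) or polylogarithmic (Jin et al., 2021) in the dimension. Daneshmand et al. (2018) remove the dimension dependence when the noise is correlated with the most negative eigenvector. These results depend on a Lipschitz constant of the Hessian, which in our normalization can be of order $\sqrt d$. We borrow the "improve or localize" principle from Jin et al. and the idea of correlated noise from Daneshmand et al.

### 2.2 Statistical viewpoint

Wu et al. (2019) learn one-layer ReLU generators by estimating each entry of the Gram matrix separately. They reach relative error $\epsilon$ with $\tilde O(\epsilon^{-2}\log d)$ samples and $\tilde O(d^2/\epsilon^2)$ time. Thus our sample rate was essentially known for a tailored estimator, and our claim is that adversarial training of a narrow generator attains it. Jalal et al. (2023) and Bhattacharyya et al. (2025) give likelihood-based total variation guarantees for ReLU and censored Gaussian models.

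## 3 Preliminaries

**Notation.** Let $d\ge2$. The target $\mathcal D$ is the law of $\phi(A^*z)$, where $A^*$ has unit rows. Put $Z^*=A^*A^{*\top}$ and $k_0=\operatorname{rank}Z^*$. The trained generator is $z\mapsto\phi(Az)$, where $z\sim\mathcal N(0,I_k)$ and $A$ belongs to
$$\mathcal M=\{A\in\mathbb R^{d\times k}:\ |a_j|=1\text{ for every row }a_j\}.$$
Write $Z=AA^\top$ and $P_j=I-a_ja_j^\top$. The map $\operatorname{Proj}$ normalizes each row. A correlation matrix is a positive semidefinite matrix with unit diagonal.

For $d\times k$ arrays we use the averaged inner product and norms
$$\langle B,B'\rangle=\frac1d\sum_jb_j\cdot b_j',\qquad \|B\|^2=\langle B,B\rangle,\qquad \|B\|_\infty=\max_j|b_j|.$$
A subscript $F$ denotes the usual Frobenius norm or inner product. An array $B$ is *tangent* at $A$ if $b_j\cdot a_j=0$ for all $j$. The constants in $C$, $c$, $O(\cdot)$ and $\lesssim$ depend only on $\phi$. Throughout, $0<\epsilon,\delta\le1/2$.

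The discriminator is $D_V(x)=x^\top V\psi(x)$, where $V$ is symmetric and $\psi$ acts coordinatewise. For standard Gaussians $g,g'$ with correlation $s$, let
$$K(s)=\mathbb E\,[\phi(g)\,\psi(\phi(g'))].$$
We apply $K$ to matrices entrywise.

**Assumption 1.** One of the following holds.

- **(a)** The discriminator is quadratic, that is, $\psi(x)=x$. Both $\phi$ and $\phi'$ are 1-Lipschitz, $|\phi(0)|\le1$, and $K'\ge\mu>0$ on $[-1,1]$.
- **(b)** $\phi(x)=\max\{x,\alpha x\}$ with $0\le\alpha<1$. The gate $\psi(x)$ equals $1$ for $x>0$ and $-1$ otherwise. In this case $K(s)=\mu s$ with $\mu=(1+\alpha)/\sqrt{2\pi}$.

**Remark 1.** In case (a), $K(s)=\sum_i\sigma_i^2s^i$, where the $\sigma_i$ are the Hermite coefficients of $\phi$. Up to shifting and rescaling the output, this case contains:

- every activation in Theorem 4 of Lei et al., with $\mu=\sigma_1^2$;
- every Lipschitz, smooth activation with positive derivative, such as softplus, since $K'(s)=\mathbb E\,\phi'(g)\phi'(g')$.

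Put $M(x)=\frac12\big(x\psi(x)^\top+\psi(x)x^\top\big)$, and let $X$ be the mean of $M(x)$ over the data. The regularized WGAN is
$$\min_{A\in\mathcal M}\max_V\ \Big\{\big\langle V,\ X-\mathbb E_zM(\phi(Az))\big\rangle_F-\tfrac12\|V\|_F^2\Big\}.$$
In case (a) this is the game of Lei et al. The inner maximum equals $d^2F(A)$, where
$$F(A)=\frac1{d^2}\sum_{j,l}f_{jl}(Z_{jl}),\qquad f_{jl}(s)=\tfrac12\big(K(s)-X_{jl}\big)^2.$$
The population loss corresponds to $X=K(Z^*)$.

### 3.1 Motivation and Discussion

The choice $k=d$ is more than a convenience. It cannot be lowered even by one if the landscape is to be benign for all the activations that Lei et al. allow.

**Theorem 1.** *Let $k\ge2$ and $d=k+1$. There are an odd activation satisfying Assumption 1(a) with $\mu=1/(36k^2)$, and a target with $k_0=1$, whose population loss has a local minimum on $\mathcal M$ with $\|AA^\top-Z^*\|_F\ge d$.*

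A benign landscape can therefore require latent dimension of order $\mu^{-1/2}$. We will show that order $\mu^{-4}k_0$ always suffices, however large $d$ is. All proofs are in the appendix.

## 4 Warm-up: What Any Learner Needs

We first identify the best possible latent dimension and sample size, ignoring optimization.

**Lemma 1.**

1. *For every $r\ge1$, some correlation matrix $Z^\circ$ of rank at most $r$ satisfies $\|Z^\circ-Z^*\|_F\le4d/\sqrt r$.*
2. *If $r$ divides $d$, some target of rank $r$ has Frobenius distance at least $d/\sqrt{2r}$ from every matrix of rank at most $r/2$.*
3. *Let $d$ be even and $\epsilon\le1/8$. An estimator that achieves Frobenius error $\epsilon d$ with probability $1-\delta$ on all rank-two targets needs $n\ge\log(1/(4\delta))/(16\epsilon^2)$ samples.*

So the benchmarks are $k\asymp\min\{k_0,\epsilon^{-2}\}$ and $n\asymp\epsilon^{-2}\log(1/\delta)$.

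We also need to pass from Gram matrices to weights.

**Lemma 2** (Ge et al., 2017). *Let $A\in\mathbb R^{d\times k}$, and let $Z^\circ\succeq0$ have rank at most $k$. There is $A^\circ\in\mathbb R^{d\times k}$ with $A^\circ A^{\circ\top}=Z^\circ$ and*
$$\|(A-A^\circ)(A-A^\circ)^\top\|_F\le\sqrt2\,\|AA^\top-Z^\circ\|_F.$$

## 5 Learning the Joint Distribution with a Narrow Generator

Assume $|X_{jl}|\le8$. This holds for the population loss and will be enforced for the empirical one. Abbreviate $f'_{jl}=f'_{jl}(Z_{jl})$, and likewise for $f''_{jl}$. The gradient and Hessian of $F$ on $\mathcal M$, in the averaged inner product, are
$$(\nabla F)_j=\frac2d\sum_lf'_{jl}P_ja_l,$$
$$(HB)_j=\frac2d\sum_l\Big[f''_{jl}\,(b_j\cdot a_l+b_l\cdot a_j)\,P_ja_l+f'_{jl}\,(P_jb_l-Z_{jl}b_j)\Big].\tag{1}$$
The operator $H$ is symmetric on the tangent space.

**Definition 1.** Let $C_0$ be a large absolute constant. A correlation matrix $Z^\circ$ is *admissible* if
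$$k\ge\min\{d,\ C_0\mu^{-4}\operatorname{rank}Z^\circ\}.$$
A point $A\in\mathcal M$ is *far* from $Z^\circ$ if
$$\|AA^\top-Z^\circ\|_F\ge\epsilon d+2\mu^{-2}\|X-K(Z^\circ)\|_F.$$

**Theorem 2.** *Let $Z^\circ$ be admissible, and let $\gamma=c\epsilon^4/k$ for a small enough $c>0$. If $A$ is far from $Z^\circ$ and $\|\nabla F(A)\|\le\gamma$, then some tangent $B$ satisfies*
$$\|B\|_\infty\le1,\qquad\langle B,HB\rangle\le-\gamma.$$
*In particular, if $k\ge\min\{d,C_0\mu^{-4}k_0\}$, every second-order stationary point of the population loss satisfies $AA^\top=Z^*$.*

To construct $B$, we align $A$ with a factor of $Z^\circ$ and copy the residual at random into the latent directions that this factor does not use. We enforce the norm constraints within those spare directions. The negative part of the curvature is then of order $k$, and the positive part is of order $\sqrt{k\operatorname{rank}Z^\circ}$.

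## 6 Finite Sample Analysis

**Algorithm 1: single-sample SGDA with periodic perturbations.**

*Input:* $n$ samples, any $A\in\mathcal M$, step size $\eta$, perturbation size $\rho$, epoch length $\tau$, and number of epochs $N$.

1. If a coordinate has empirical mean square above $8$, set it to zero in every sample.
2. Repeat the following epoch $N$ times.
   - **Perturbation.** Draw a uniform data point $x$, a latent vector $z$, a uniform sign $\sigma$, and uniform unit vectors $\omega_1,\dots,\omega_d\in\mathbb R^k$. Set
   $$\xi_j=x_j\,\phi'(a_j\cdot z)\,P_jz,\qquad\zeta_j=\sigma\xi_j+P_j\omega_j,\qquad A\leftarrow\operatorname{Proj}(A+\rho\zeta).$$
   - **Descent-ascent.** Repeat $\tau$ times. Draw a uniform data point $x$ and latent vectors $z,z'$, and set
   $$V\leftarrow M(x)-M(\phi(Az')),$$
   $$G_j=-\frac2d\,\phi'(a_j\cdot z)\,\big(V\psi(\phi(Az))\big)_j\,P_jz,\qquad A\leftarrow\operatorname{Proj}(A-\eta G).$$
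3. Output the last iterate $A$.

All draws are independent. As in Lei et al., the update of $V$ is an ascent step of size one. In case (a), $G$ is the tangent part of the backpropagated gradient, divided by $d$. In case (b), the gate is not differentiated. In both cases $G$ is unbiased for $\nabla F$ (Appendix C.2), because the two players use independent latent vectors. Since $V$ has rank at most four, a step costs $O(dk)$ operations.

The perturbation differs from that of Lei et al. in two ways. It occurs once per epoch, and it includes $\xi$, the generator's gradient against the linear discriminator with weight vector $x$.

The analysis has four steps.

1. The empirical moments are accurate in root mean square (Lemma 3).
2. At a far point with small gradient, the perturbation has substantial mass on the negative spectrum of $H$ (Theorem 2 and Lemma 7).
3. Hence each epoch started at a far point has a definite probability of making progress (Lemma 8).
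4. The loss is nearly monotone over the whole run, so the last iterate is accurate.

### 6.1 Observation Sample Complexity

From now on, $X$ is the empirical mean of $M(x)$ after step 1. By Cauchy–Schwarz, $|X_{jl}|\le8$.

**Lemma 3.** *If $n\ge C\epsilon^{-2}\log(2/\delta)$, then $\|X-K(Z^*)\|_F\lesssim\epsilon d$ with probability at least $1-\delta/2$.*

The remaining lemmas hold conditionally on the data.

### 6.2 Bounding the Number of Steps

Moving one row is a displacement of size $O(d^{-1/2})$, yet it can change $H$ by a constant. Taylor expansion still has dimension-free error when tested against an array with bounded rows.

**Lemma 4.** *Let $A,A'\in\mathcal M$, put $W=A'-A$, and let $B$ be tangent at $A$. Then $F(A)\lesssim1$, $\|\nabla F(A)\|_\infty\lesssim1$, and*
$$\|\nabla F(A')-\nabla F(A)\|\lesssim\|W\|,\qquad |F(A')-F(A)-\langle\nabla F(A),W\rangle|\lesssim\|W\|^2,$$
$$|\langle B,\nabla F(A')-\nabla F(A)\rangle-\langle HB,W\rangle|\lesssim\|B\|_\infty\|W\|^2.\tag{2}$$

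Split (1) as $H=H_0+H_1$, where $H_0$ collects the terms in $b_j$ and $H_1$ the terms in $b_l$. Both are symmetric. The operator $H_0$ is block diagonal with blocks of norm $O(1)$, and every block of $H_1$ has norm $O(1/d)$. Therefore
$$\|H\|_{\rm op}\lesssim1,\qquad\|H_1B\|_\infty\lesssim\|B\|,\qquad\operatorname{Tr}H_1^2\lesssim k.\tag{3}$$
This structure lets us filter an array spectrally while keeping its rows bounded.

**Lemma 5.** *For every Lipschitz $\chi:\mathbb R\to[0,1]$ and every tangent $B$,*
$$\|\chi(H)B\|_\infty\le\|B\|_\infty+C\sqrt k\,\operatorname{Lip}(\chi)\,\|B\|.$$

The next lemma is specific to the WGAN loss. It says that the random linear discriminator detects any negative curvature caused by interaction between rows.

**Lemma 6.** *For every tangent $B$,*
$$\langle B,H_1B\rangle\ge-C\|B\|\,\big(\mathbb E\langle\xi,B\rangle^2\big)^{1/2}.$$

If the negative curvature comes from $H_0$ instead, many rows are individually unstable, and the isotropic noise finds them.

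**Lemma 7.** *Let $0<\gamma\le1$. Suppose some tangent $B$ has $\|B\|_\infty\le1$ and $\langle B,HB\rangle\le-\gamma$. If $\Pi$ is the spectral projector of $H$ onto $(-\infty,-\gamma/16]$, then $\mathbb E\|\Pi\zeta\|^2\gtrsim\gamma^5/k^3$.*

Fix $n=\lceil C\epsilon^{-2}\log(2/\delta)\rceil$. For a sufficiently large constant $C_1$, set
$$\Lambda=\lceil C_1kn/\epsilon^2\rceil,\qquad\rho=\Lambda^{-100},\qquad\eta=\rho^3,\qquad\tau=\Lambda^2/\eta,\qquad N=\Lambda^{-7}\rho^{-2}.\tag{4}$$
The exponents are large and have not been optimized. None of these parameters involves $d$.

**Lemma 8.** *Suppose an epoch starts at a point far from an admissible $Z^\circ$. Let $A_0,\dots,A_\tau$ be its iterates after the perturbation. Then, with probability at least $\Lambda^{-10}/4$,*
$$\Gamma:=\eta\sum_{t<\tau}\|\nabla F(A_t)\|^2\ge\Lambda^{18}\rho^2.$$

### 6.3 Recovery Guarantee

**Theorem 3 (main theorem).** *Suppose Assumption 1 holds and $k\ge\min\{d,C_0\mu^{-4}\}$. Run Algorithm 1 with parameters (4) from any initial point. It uses*
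$$n=O\big(\epsilon^{-2}\log(1/\delta)\big)\ \text{samples}\qquad\text{and}\qquad N\tau=\operatorname{poly}\big(k,1/\epsilon,\log(1/\delta)\big)\ \text{steps}.$$
*With probability at least $1-\delta$, its last iterate satisfies*
$$\frac1d\|AA^\top-Z^*\|_F\ \lesssim\ \epsilon+\min_{Z^\circ\text{ admissible}}\frac1d\|Z^\circ-Z^*\|_F.\tag{5}$$
*In particular, the error is $O(\epsilon)$ whenever*
$$k\ge\min\{d,\ C_0\mu^{-4}k_0,\ C_0\mu^{-4}\epsilon^{-2}\}.$$

There is no eigenvalue gap, conditioning or genericity assumption on $Z^*$. By Lemma 1, the latent dimension and the sample size are optimal up to constants. Taking $k=d$ and $\epsilon=\epsilon_0/d$ gives the conclusion of Theorem 4 of Lei et al. with $O(d^2\epsilon_0^{-2}\log(1/\delta))$ samples.

A narrow generator also gives a dimension-free guarantee for the distribution itself.

**Corollary 1.** *If $k\ge\min\{d,C_0\mu^{-4}k_0\}$, then on the same event the generated law $\mathcal D_A$ satisfies*
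$$W_2(\mathcal D_A,\mathcal D)^2\lesssim\sqrt k\,\epsilon d.$$
*Thus, with $k=O(k_0)$, error $W_2\le w\sqrt d$ is reached using $O(k_0w^{-4}\log(1/\delta))$ samples and time $d\cdot\operatorname{poly}(k_0,1/w,\log(1/\delta))$.*

## 7 Conclusion

The quadratic WGAN can be trained to any prescribed accuracy with optimal latent dimension and sample size, up to constants, in time linear in the output dimension. Three limitations remain. The row norms are known, as in the theorem we improve. The polynomial bounding the number of steps has high degree. Finally, the overparameterization factor needed for a benign landscape is only located between orders $\mu^{-1/2}$ and $\mu^{-4}$.

## A Omitted Proof for Hardness

**Proof of Theorem 1.** The example is suggested by the fact that the regular simplex locally minimizes diameter on the sphere (see Katz, 1989). We do not use that fact.

Let $b=1/(3k)$ and
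$$\phi(x)=\tfrac12\big(\sin x-(e^{-1/2}-b)x\big).$$
This function is odd, and both $\phi$ and $\phi'$ are 1-Lipschitz. The identities $\mathbb E\sin g\sin g'=e^{-1}\sinh s$ and $\mathbb E\,g\sin g'=e^{-1/2}s$ give
$$4K(s)=b^2s+e^{-1}(\sinh s-s).$$
Hence $\mu=b^2/4$. At $s_0=-1/k$, using $\cosh s-1\le0.55s^2$ on $[-1,1]$,
$$4kK'(s_0)\le\frac{1/9+0.55/e}{k}<\frac1{ek}\le-4K''(s_0).$$

Let $Z^*$ be the all-ones matrix. Every pair then has loss $f(s)=\frac12(K(1)-K(s))^2$. The last display implies
$$f'(s_0)<0,\qquad f''(s_0)>k|f'(s_0)|.\tag{6}$$

Take the rows to be the vertices of a regular simplex in $\mathbb R^k$. All off-diagonal inner products equal $s_0$, so the Frobenius error is $d\sqrt{1+1/k}$.

For a nearby $A\in\mathcal M$, put $e_{jl}=Z_{jl}-s_0$ for $j\ne l$, and define
$$w=\sum_ja_j,\qquad r_j=\sum_{l\ne j}e_{jl}=a_j\cdot w.$$
Then $\sum_jr_j=|w|^2$. At the simplex, $A^\top A=(1+1/k)I$ and $w=0$. So, sufficiently near it, $|w|\le1$ and $R:=\sum_jr_j^2\ge|w|^2$. Moreover,
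$$\sum_{j\ne l}e_{jl}(r_j+r_l)=2R,\qquad\sum_{j\ne l}(r_j+r_l)^2=2(k-1)R+2|w|^4\le2kR.$$
Cauchy–Schwarz gives $|w|^2\le R\le\frac k2\sum_{j\ne l}e_{jl}^2$. The change in $d^2F$ from the simplex is therefore
$$f'(s_0)|w|^2+\Big(\tfrac12f''(s_0)+o(1)\Big)\sum_{j\ne l}e_{jl}^2\ \ge\ \tfrac12\Big(f''(s_0)-k|f'(s_0)|+o(1)\Big)\sum_{j\ne l}e_{jl}^2.$$
By (6), this is nonnegative in a neighborhood of the simplex. ∎

## B Omitted Proofs for Learning the Distribution

### B.1 The warm-up

**Proof of Lemma 1.** *Part 1.* Let $v_j=\Omega a_j^*$, where $\Omega$ has $r$ rows of independent $\mathcal N(0,1/r)$ entries. Let $Z^\circ$ be the Gram matrix of the vectors $v_j/|v_j|$.

For all $j,l$, we have $\mathbb E(v_j\cdot v_l-Z^*_{jl})^2\le2/r$. Normalization changes this entry by at most
$$\big||v_j||v_l|-1\big|\le\max\big\{\big||v_j|^2-1\big|,\ \big||v_l|^2-1\big|\big\},$$
whose second moment is at most $4/r$. Thus $\mathbb E\|Z^\circ-Z^*\|_F^2\le16d^2/r$.

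*Part 2.* Take $r$ equal diagonal blocks of ones. The nonzero eigenvalues all equal $d/r$, and the claim follows from the Eckart–Young theorem.

*Part 3.* Take two equal groups of identical rows, with correlation either $0$ or $4\epsilon$ between the groups. The two Gram matrices are more than $2\epsilon d$ apart. By data processing, the divergence per sample is at most $-\frac12\log(1-16\epsilon^2)\le16\epsilon^2$. By the Bretagnolle–Huber inequality, any test errs under one of the hypotheses with probability at least $\frac14e^{-16n\epsilon^2}$. ∎

**Proof of Lemma 2.** By polar decomposition, choose the factor $A^\circ$ so that $A^\top A^\circ$ is symmetric and positive semidefinite. Put $W=A-A^\circ$ and $Y=A+A^\circ$. Then $W^\top Y$ is symmetric, $Y^\top Y\succeq W^\top W$, and $AA^\top-Z^\circ=\frac12(WY^\top+YW^\top)$. Hence
$$2\|AA^\top-Z^\circ\|_F^2=\operatorname{Tr}(W^\top W\,Y^\top Y)+\|W^\top Y\|_F^2\ge\|W^\top W\|_F^2.\qquad∎$$

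### B.2 Bounds on the pair losses

In case (a), $\sum_ii\sigma_i^2=\mathbb E\phi'(g)^2\le1$ and $\sum_ii(i-1)\sigma_i^2=\mathbb E\phi''(g)^2\le1$. Also $(i-2)|s|^{i-3}\le1/(1-|s|)$ for $i\ge3$. Consequently
$$|K|\le4,\qquad\mu\le K'\le1,\qquad|K''|\le1,\qquad|K'''(s)|\le\frac1{1-|s|}.$$
These bounds are immediate in case (b). Since $|X_{jl}|\le8$,
$$|f'_{jl}(s)|\le12,\qquad|f''_{jl}(s)|\le13,\qquad|f'''_{jl}(s)|\le\frac{15}{1-|s|}.\tag{7}$$

### B.3 Proof of Theorem 2

Put $\Delta=Z-Z^\circ$, $\beta=\|\Delta\|_F\ge\epsilon d$, and $\Phi=(f'_{jl})$. By the mean value theorem,
$$\Phi_{jl}=w_{jl}\Delta_{jl}-K'(Z_{jl})\,\big(X-K(Z^\circ)\big)_{jl},\qquad\mu^2\le w_{jl}\le1.$$
Since $A$ is far, $\|X-K(Z^\circ)\|_F\le\mu^2\beta/2$. Thus
$$\langle\Phi,\Delta\rangle_F\ge\mu^2\beta^2/2,\qquad\|\Phi\|_F\le3\beta/2.\tag{8}$$

Let $S=\Phi-\operatorname{diag}\big(\sum_l\Phi_{jl}Z_{jl}\big)$. Then $SA=\frac d2\nabla F$, so every array $Y$ satisfies
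$$|\langle SA,Y\rangle_F|\le d^2\gamma\|Y\|/2.$$
Because $\Delta$ has zero diagonal,
$$\langle S,Z^\circ\rangle_F=\langle SA,A\rangle_F-\langle\Phi,\Delta\rangle_F.\tag{9}$$
By (1) and (7), every tangent $B$ satisfies
$$d^2\langle B,HB\rangle=2\langle S,BB^\top\rangle_F+\sum_{j,l}f''_{jl}(b_j\cdot a_l+b_l\cdot a_j)^2\le2\langle S,BB^\top\rangle_F+52\|BA^\top\|_F^2.\tag{10}$$

**Case 1: $k\ge C_0\mu^{-4}r$, where $r=\operatorname{rank}Z^\circ$.**

Take $A^\circ$ from Lemma 2, and let $Q$ be the orthogonal projector onto its row space. Put
$$U=A^\circ-AQ,\qquad Y=A(I-Q).$$
Then $(A-A^\circ)(A-A^\circ)^\top=UU^\top+YY^\top$. Both summands are positive semidefinite, so each has Frobenius norm at most $\sqrt2\beta$. Their ranks are at most $r$ and $k$. Hence
$$\|U\|_F^2\le\sqrt{2r}\,\beta,\qquad\|Y\|_F^2\le\sqrt{2k}\,\beta.\tag{11}$$
Expanding $UU^\top$ and using (8) and (9),
$$\langle S,UU^\top\rangle_F=\langle SA,\ A-2A^\circ+AQ\rangle_F-\langle\Phi,\Delta\rangle_F\le2d^2\gamma-\frac{\mu^2\beta^2}2\le-\frac{\mu^2\beta^2}4.\tag{12}$$

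Let $\hat y_j=y_j/|y_j|$. If $y_j=0$, let $\hat y_j$ be any unit vector in the range of $I-Q$. Define
$$Q_j=I-Q-\hat y_j\hat y_j^\top,\qquad b_j=Q_j\Omega u_j,$$
where $\Omega$ is a $k\times k$ matrix of independent uniform signs. Since $Q_ja_j=0$, the array $B$ is tangent. Since $|u_j|\le2$, we have $\|B\|_\infty\le2k$.

We compute
$$\mathbb E\,b_j\cdot b_l=(u_j\cdot u_l)\operatorname{Tr}(Q_jQ_l)=(u_j\cdot u_l)\Big[(k-r-1)-\big(1-(\hat y_j\cdot\hat y_l)^2\big)\Big].$$
The term $1-(\hat y_j\cdot\hat y_l)^2$ lies in $[0,1]$ and vanishes for $j=l$. Off the diagonal, $S$ agrees with $\Phi$. Therefore
$$\mathbb E\langle S,BB^\top\rangle_F\le(k-r-1)\langle S,UU^\top\rangle_F+\|\Phi\|_F\|UU^\top\|_F\le\Big(3-\frac{(k-r-1)\mu^2}4\Big)\beta^2.$$
By (11),
$$\mathbb E\|BA^\top\|_F^2=\sum_{j,l}|u_j|^2|Q_ja_l|^2\le\|U\|_F^2\|Y\|_F^2\le2\sqrt{rk}\,\beta^2.$$
Substituting in (10) and taking $C_0$ large,
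$$\mathbb E\langle B,HB\rangle\le\frac{\beta^2}{d^2}\Big(6+104\sqrt{rk}-\frac{(k-r-1)\mu^2}2\Big)\le-\frac{k\mu^2\epsilon^2}8.$$
Some realization attains this bound. Dividing it by $2k$ gives rows of norm at most one and curvature at most $-\mu^2\epsilon^2/(32k)\le-\gamma$.

**Case 2: $k\ge d$.**

By (8) and (9), $\langle S,Z^\circ\rangle_F\le-\mu^2\epsilon^2d^2/4$. Since $Z^\circ\succeq0$ has trace $d$, the matrix $S$ has a unit eigenvector $y$ with eigenvalue at most $-\kappa$, where $\kappa=\mu^2\epsilon^2d/4$. Then
$$s:=|A^\top y|\le\frac{\|SA\|_F}\kappa\le\frac{2\sqrt d\,\gamma}{\mu^2\epsilon^2}\le\frac{2c\epsilon^2}{\mu^2}.$$
As $k\ge d$, some unit $\omega\in\mathbb R^k$ has $|A\omega|\le s$. Take $b_j=y_jP_j\omega$. Then
$$\|B\|_\infty\le1,\qquad\|B-y\omega^\top\|_F\le s,\qquad\|BA^\top\|_F\le2s\sqrt d.$$
Since $\|S\|_{\rm op}\le24d$, (10) gives $d^2\langle B,HB\rangle\le-2\kappa+O(ds)\le-\kappa$ when $c$ is small. Finally, $\kappa/d^2\ge\mu^2\epsilon^2/(4k)\ge\gamma$.

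For the last assertion of the theorem, take $Z^\circ=Z^*$ and $X=K(Z^*)$. Any $A$ with $AA^\top\ne Z^*$ is far once $\epsilon$ is small enough. ∎

## C Omitted Proofs for the Finite Sample Analysis

### C.1 Observation sample complexity

**Proof of Lemma 3.** Each coordinate $x_j$ has subgaussian norm $O(1)$, and $\mathbb Ex_j^2\le4$. Since $\|M(x)\|_F/d\le1+|x|^2/d$, the triangle inequality shows that $\|M(x)\|_F/d$ has subexponential norm $O(1)$.

We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986). For i.i.d. vectors whose lengths have subexponential norm $O(1)$, it bounds the deviation of the sample mean by
$$O\Big(\sqrt{\log(8/\delta)/n}+\log(8/\delta)/n\Big)$$
with probability $1-\delta/4$. So before step 1, the empirical matrix is within $O(\epsilon d)$ of $K(Z^*)$.

By the scalar Bernstein inequality, step 1 zeroes a given coordinate with probability at most $e^{-cn}$. By Markov's inequality, the fraction zeroed is at most $4e^{-cn}/\delta\le\epsilon^2$, with probability $1-\delta/4$. At most $2\epsilon^2d^2$ entries are then affected, and each has error at most $12$. ∎

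### C.2 Smoothness and stochastic gradients

**Proof of Lemma 4.** The bounds on $F$ and $\nabla F$, and the Lipschitz bound on $\nabla F$, follow directly from (7).

Fix $j,l$. Write $f=f_{jl}$, $s=a_j\cdot a_l$, $s'=a_j'\cdot a_l'$, and
$$\theta=\sqrt{1-s^2},\qquad u=|w_j|+|w_l|\le4,\qquad\dot s=w_j\cdot P_ja_l+w_l\cdot P_la_j.$$
Since $a_j\cdot w_j=-|w_j|^2/2$, we have $|s'-s-\dot s|\le u^2/2$. Also $|\dot s|\le\theta u$. Thus $f(s')=f(s)+f'(s)\dot s+O(u^2)$. The average of $u^2$ over pairs is at most $4\|W\|^2$, which gives the expansion of $F$.

We next claim that
$$f'(s')=f'(s)+f''(s)\dot s+O(u^2).\tag{13}$$
If $\theta\le8u$, then $|s'-s|$ and $|\dot s|$ are both $O(u^2)$, and the bound on $f''$ suffices.

If $\theta>8u$, then $|s'-s|\le\min\{2\theta u,\theta^2/4\}$, while $1-|s|\ge\theta^2/2$. By (7), $|f'''|\lesssim\theta^{-2}$ between $s$ and $s'$. Taylor's theorem gives (13).

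Since $b_j\cdot a_j=0$,
$$b_j\cdot(a_l'-s'a_j')=b_j\cdot a_l+b_j\cdot P_lw_l-s\,b_j\cdot w_j+O(|b_j|u^2).$$
Multiply this by (13) and sum over pairs with weight $2/d^2$. The constant term is $\langle B,\nabla F(A)\rangle$. The linear term is $\langle B,HW^{\rm tan}\rangle=\langle HB,W\rangle$, where $W^{\rm tan}$ has rows $P_jw_j$. The remainder is $O(\|B\|_\infty\|W\|^2)$. ∎

We record three facts about Algorithm 1.

*Unbiasedness.* Differentiate the identity $\mathbb E\,\phi(a\cdot z)\psi(\phi(a_l\cdot z))=K(a\cdot a_l)$ along the sphere at $a=a_j$. This is permitted because $\phi$ is Lipschitz, and it gives
$$\mathbb E\,\phi'(a_j\cdot z)\,\psi(\phi(a_l\cdot z))\,P_jz=K'(Z_{jl})P_ja_l.$$
The matrix $V$ is independent of $z$ and has mean $X-K(Z)$. Hence $\mathbb E[G\mid A]=\nabla F(A)$. Also, $\zeta$ and $-\zeta$ have the same law.

*Moments.* After step 1, every data entry is at most $\sqrt{8n}$ in absolute value. Every entry of $\phi(Az)$ is at most $1+|z|$ in absolute value. Thus
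$$\|\zeta\|_\infty\le1+\sqrt{8n}\,|z|,\qquad\|G\|_\infty\lesssim\big(n+|z'|^2\big)(1+|z|)^2.$$
Let $q=2+\log(8/\delta)$, so that $q\lesssim n$. For large $C_1$, Gaussian moment and tail bounds give, uniformly in $A$,
$$\big(\mathbb E\|\zeta\|_\infty^{2q}\big)^{1/(2q)}\le\Lambda,\qquad\big(\mathbb E\|G\|_\infty^{2q}\big)^{1/(2q)}\le\Lambda^2,\qquad\Pr(\|\zeta\|_\infty>\Lambda)\le e^{-\Lambda}.\tag{14}$$

*Normalization.* If $|a|=1$, $v\perp a$ and $a'=(a+v)/|a+v|$, then
$$|a'-a|\le|v|,\qquad|a'-a-v|\le|v|^2/2.\tag{15}$$

### C.3 The perturbation and the negative spectrum

**Proof of Lemma 5.** Let $\omega$ be a unit eigenvector of the $j$-th block of $H_0$, with eigenvalue $\lambda$. Write $\chi(s)-\chi(\lambda)=(s-\lambda)g(s)$, where $|g|\le\operatorname{Lip}(\chi)$.

Every tangent $B'$ satisfies $\omega\cdot((H_0-\lambda)B')_j=0$. Taking $B'=g(H)B$ gives
$$\omega\cdot(\chi(H)B)_j=\chi(\lambda)\,\omega\cdot b_j+\omega\cdot\big(H_1g(H)B\big)_j.$$
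By (3), the last term is $O(\operatorname{Lip}(\chi)\|B\|)$. Now take the Euclidean norm over an orthonormal eigenbasis of the block, which has $k-1$ elements. ∎

**Proof of Lemma 6.** By (1),
$$\frac{d^2}2\langle B,H_1B\rangle=\sum_{j,l}\Big[f''_{jl}(b_j\cdot a_l)(b_l\cdot a_j)+f'_{jl}\,b_j\cdot b_l\Big].\tag{16}$$

*Case (a).* Let $p(z)\in\mathbb R^d$ have entries $p_j(z)=\phi'(a_j\cdot z)(b_j\cdot z)$. Then $\langle\xi,B\rangle=x\cdot p(z)/d$.

Differentiate $\mathbb E\,\phi(a\cdot z)\phi(a'\cdot z)=K(a\cdot a')$ along the sphere, first in $a$ and then in $a'$. This gives
$$Y_{jl}:=\mathbb E\,p_j(z)\phi(a_l\cdot z)=K'(Z_{jl})\,b_j\cdot a_l,$$
$$L_{jl}:=\mathbb E\,p_j(z)p_l(z)=K''(Z_{jl})(b_j\cdot a_l)(b_l\cdot a_j)+K'(Z_{jl})\,b_j\cdot b_l.$$
Since $f'=(K-X)K'$ and $f''=(K')^2+(K-X)K''$, the right side of (16) equals
$$\operatorname{Tr}(Y^2)+\langle K(Z),L\rangle_F-\langle X,L\rangle_F.$$
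For independent $z,z'$, put $J(z,z')=p(z)\cdot\phi(Az')$. The first two terms sum to
$$\mathbb E\,J(z,z')J(z',z)+\mathbb E\,J(z,z')^2=\tfrac12\mathbb E\big(J(z,z')+J(z',z)\big)^2\ge0.$$
Also $\langle X,L\rangle_F=\mathbb E(x\cdot p(z))^2$. Therefore
$$\langle B,H_1B\rangle\ge-2\,\mathbb E\langle\xi,B\rangle^2.$$
By Minkowski's inequality, $(\mathbb E\langle\xi,B\rangle^2)^{1/2}\le\frac1d\sum_j\sqrt8\,|b_j|\le\sqrt8\,\|B\|$. The claim follows.

*Case (b).* Here $K(s)=\mu s$, and the right side of (16) equals
$$\mu^2\operatorname{Tr}\big((A^\top B)^2\big)+\mu^2\|A^\top B\|_F^2-\mu\,\mathbb E\,(B^\top x)\cdot(B^\top\psi(x)).$$
The first two terms have nonnegative sum, and $|B^\top\psi(x)|\le d\|B\|$.

Since $b_j\perp a_j$,
$$\mathbb E_z[\langle\xi,B\rangle z]=\frac{1+\alpha}2\cdot\frac{B^\top x}d.$$
Bessel's inequality gives $|B^\top x|\le2d\,(\mathbb E_z\langle\xi,B\rangle^2)^{1/2}$. Averaging over $x$ proves the claim. ∎

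**Proof of Lemma 7.** The vectors $P_j\omega_j$ are independent and centered, with covariance $P_j/k$. Hence
$$\mathbb E\|\Pi\zeta\|^2=\mathbb E\|\Pi\xi\|^2+\frac{\operatorname{rank}\Pi}{dk}.\tag{17}$$

Let $\chi$ equal $1$ on $(-\infty,-\gamma/2]$, equal $0$ on $[-\gamma/4,\infty)$, and be linear in between. Put $Y=\chi(H)B$. Then $\Pi Y=Y$ and $\|Y\|\le1$. Lemma 5 gives $\|Y\|_\infty\lesssim\sqrt k/\gamma$.

Eigenvalues above $-\gamma/2$ contribute at least $-\gamma/2$ to $\langle B,HB\rangle$. The remaining eigenvalues therefore contribute at most $-\gamma/2$, and so $\langle Y,HY\rangle\le-\gamma/2$. In particular, $\operatorname{rank}\Pi\ge1$.

If $\langle Y,H_1Y\rangle\le-\gamma/4$, then Lemma 6 gives
$$\mathbb E\|\Pi\xi\|^2\ge\mathbb E\langle\xi,Y\rangle^2\gtrsim\gamma^2,$$
which suffices.

Otherwise $\langle Y,H_0Y\rangle\le-\gamma/4$. Let $J$ be the number of blocks of $H_0$ that have an eigenvalue at most $-\gamma/8$. Then
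$$-\frac\gamma4\ge-\frac\gamma8-C\|Y\|_\infty^2\,\frac Jd,$$
so $J\gtrsim\gamma^3d/k$.

The quadratic form of $H_0$ is at most $-\gamma/8$ on the unit vectors of a $J$-dimensional subspace. By (3), $H_1$ has at most $Ck/\gamma^2$ eigenvalues above $\gamma/16$. The min–max principle gives $\operatorname{rank}\Pi\ge J-Ck/\gamma^2$.

Combining this with $\operatorname{rank}\Pi\ge1$ yields $J\le(1+Ck/\gamma^2)\operatorname{rank}\Pi$. Thus $\operatorname{rank}\Pi\gtrsim\gamma^5d/k^2$, and (17) completes the proof. ∎

### C.4 Progress in one epoch

**Proof of Lemma 8.** Let $A$ be the point before the perturbation, and let $H$ be the Hessian at $A$. Put $h=\Lambda^{-31}$ and
$$W_t=A_t-A,\qquad E_t=W_t-W_0+\eta\sum_{i<t}\nabla F(A_i).$$
By the choice of $C_1$, we may assume that $\Lambda$ exceeds any fixed constant.

*Step 1: localization.* The process $E_t$ is a martingale plus normalization errors. By Doob's inequality, (14) and (15),
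$$\mathbb E\Big[\max_{t\le\tau}\|E_t\|\ \Big|\ \zeta\Big]\lesssim\eta\sqrt\tau\,\Lambda^2+\tau\eta^2\Lambda^4\lesssim\Lambda^{-47}\rho.$$
So the event $\mathcal E=\{\max_t\|E_t\|\le h\rho\}$ has probability at least $1/2$, conditionally on any $\zeta$.

Suppose that $\mathcal E$ holds, $\|\zeta\|_\infty\le\Lambda$, and $\Gamma<\Lambda^{18}\rho^2$. Cauchy–Schwarz then gives
$$\|W_t\|\le\rho\Lambda+h\rho+\sqrt{\tau\eta\,\Gamma}\le2\Lambda^{10}\rho\qquad(t\le\tau).\tag{18}$$
We derive a contradiction for a set of perturbations $\zeta$ of probability at least $\Lambda^{-10}/2$. This proves the lemma.

*Step 2: large gradient.* Suppose $\|\nabla F(A)\|>1/\Lambda$. By (18) and Lemma 4, $\|\nabla F(A_t)\|\ge1/(2\Lambda)$ for all $t$. Then $\Gamma\ge1/4$. This is a contradiction for every $\zeta$ with $\|\zeta\|_\infty\le\Lambda$.

*Step 3: a test direction.* Now suppose $\|\nabla F(A)\|\le1/\Lambda$. Since $1/\Lambda\le c\epsilon^4/k$, Theorem 2 lets us apply Lemma 7 with $\gamma=1/\Lambda$. This gives $\mathbb E\|\Pi\zeta\|^2\ge3\Lambda^{-8}$.

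By (14), the event $\|\zeta\|_\infty>\Lambda$ contributes at most $\Lambda^2e^{-\Lambda/2}\le\Lambda^{-8}$ to this expectation. Therefore
$$\Pr\big(\|\Pi\zeta\|^2\ge\Lambda^{-8},\ \|\zeta\|_\infty\le\Lambda\big)\ge\Lambda^{-10}.\tag{19}$$

Fix $\zeta$ in this event. Cover $[-\|H\|_{\rm op},-1/(16\Lambda)]$ by $O(1/h)$ intervals of radius $h$ with centers in that range. The projection of $\zeta$ onto one of the corresponding spectral subspaces has squared norm $\gtrsim h\Lambda^{-8}$. Take the first such interval, and call its center $-\lambda$. Thus $1/(16\Lambda)\le\lambda\lesssim1$.

Let $\chi$ equal $1$ within distance $h$ of $-\lambda$, equal $0$ beyond distance $2h$, and be linear in between. Put $Y=\chi(H)\zeta$ and $m=\langle Y,\zeta\rangle$. The spectral theorem and Lemma 5 give
$$m\gtrsim\Lambda^{-39},\qquad\|Y\|\le\sqrt m,\qquad\|(H+\lambda)Y\|\le2h\sqrt m,\qquad\|Y\|_\infty\le\Lambda^{33}.\tag{20}$$

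Replacing $\zeta$ by $-\zeta$ preserves its law, the event in (19), and $\lambda$, while reversing $Y$. So, with probability at least $\Lambda^{-10}/2$, the event in (19) holds and
$$\langle Y,\nabla F(A)\rangle\le0.$$
We restrict to these perturbations.

*Step 4: exponential growth.* Put $y_t=\langle Y,W_t-E_t\rangle$, so that $y_{t+1}=y_t-\eta\langle Y,\nabla F(A_t)\rangle$. By (15) and (20),
$$y_0\ge\rho m-\Lambda^{35}\rho^2\ge\rho m/2.$$
By (2), (18), (20) and the bound $\|E_t\|\le h\rho$,
$$\langle Y,\nabla F(A_t)\rangle\le-\lambda y_t+C\big(h\sqrt m\,\Lambda^{10}\rho+\Lambda^{53}\rho^2\big).$$
Divided by $\lambda\rho m$, the two error terms are $O(\Lambda^{-1/2})$ and $O(\Lambda^{-7})$. The total error is therefore at most $\lambda\rho m/4$, and
$$y_{t+1}-\frac{\rho m}4\ge(1+\eta\lambda)\Big(y_t-\frac{\rho m}4\Big).$$
Since $\eta\lambda\tau\ge\Lambda/16$, it follows that $y_\tau\ge e^{\Lambda/32}\rho m/4$.

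On the other hand, (18) and (20) give $y_\tau\le3\sqrt m\,\Lambda^{10}\rho$. As $m\gtrsim\Lambda^{-39}$, these two bounds contradict each other. ∎

### C.5 Proof of the main theorem

**Proof of Theorem 3.** Condition on data satisfying Lemma 3, and let $Z^\circ$ attain the minimum in (5). Put $\nu=\epsilon+\|Z^\circ-Z^*\|_F/d$. Since $K$ is 1-Lipschitz,
$$\|X-K(Z^\circ)\|_F\lesssim\nu d.\tag{21}$$

*The loss is nearly monotone.* Index all updates of the run by $i$. Each has the form $A\mapsto\operatorname{Proj}(A+R_i)$, where $R_i$ is $\rho\zeta$ or $-\eta G$. By Lemma 4 and (15), the update changes $F$ by
$$\langle\nabla F,R_i\rangle+O(\|R_i\|^2).$$
The conditional mean of the first term is $0$ for a perturbation and $-\eta\|\nabla F\|^2$ for a descent step.

Let $\Psi_i$ be the current loss plus the sum of $\eta\|\nabla F\|^2$ over all previous descent steps. Then $\Psi_i-\Psi_0$ is a martingale plus an error $O(\sum_{i'<i}\|R_{i'}\|^2)$. By (4) and (14),
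$$\sum_i\big(\mathbb E\|R_i\|^{2q}\big)^{1/q}\le N\big(\rho^2\Lambda^2+\tau\eta^2\Lambda^4\big)\lesssim\Lambda^{-5}.$$
Burkholder's inequality bounds the $L^q$ norm of the maximum of a martingale with increments $D_i$ by $Cq(\sum_i\|D_i\|_{L^q}^2)^{1/2}$. Hence $\max_i|\Psi_i-\Psi_0|$ has $L^q$ norm $O(q\Lambda^{-5/2})=O(\Lambda^{-3/2})$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\max_i|\Psi_i-\Psi_0|\le\epsilon^2.\tag{22}$$
On this event, the loss never exceeds an earlier value by more than $2\epsilon^2$. Also, the sum of $\Gamma$ over all epochs is $O(1)$.

*Some epoch starts at a point that is not far.* Call an epoch good if its starting point is not far from $Z^\circ$, or if $\Gamma\ge\Lambda^{18}\rho^2$. By Lemma 8, each epoch is good with conditional probability at least $\Lambda^{-10}/4$.

By comparison with a binomial variable, at least $N\Lambda^{-10}/8$ epochs are good, except with probability $\exp(-N\Lambda^{-10}/32)\le\delta/4$. If every starting point were far, the sum of $\Gamma$ would be at least
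$$\frac{N\Lambda^{-10}}8\cdot\Lambda^{18}\rho^2=\frac\Lambda8,$$
contradicting (22).

*The last iterate.* At a starting point that is not far, Definition 1 and (21) give $\|AA^\top-Z^\circ\|_F\lesssim\nu d$. Hence $F\lesssim\nu^2$ there. By (22), the same bound holds at the last iterate. Since $K'\ge\mu$, that iterate satisfies
$$\mu\|AA^\top-Z^*\|_F\le\|K(AA^\top)-K(Z^*)\|_F\le d\sqrt{2F(A)}+\|X-K(Z^*)\|_F\lesssim\nu d.$$
The failure probabilities sum to at most $\delta$, which proves (5).

If $k\ge\min\{d,C_0\mu^{-4}k_0\}$, then $Z^*$ itself is admissible. If $k\ge C_0\mu^{-4}\epsilon^{-2}$, apply part 1 of Lemma 1 with $r=\lfloor\epsilon^{-2}\rfloor$. In both cases $\nu=O(\epsilon)$. ∎

**Proof of Corollary 1.** Here $k\ge k_0$, so Lemma 2 supplies a factor $A^\circ\in\mathbb R^{d\times k}$ of $Z^*$. Couple $\phi(Az)$ and $\phi(A^\circ z)$ through the same $z$. Since $\phi$ is 1-Lipschitz,
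$$W_2(\mathcal D_A,\mathcal D)^2\le\|A-A^\circ\|_F^2\le\sqrt{2k}\,\|AA^\top-Z^*\|_F\lesssim\sqrt k\,\epsilon d.$$
For the last claim, take $\epsilon=cw^2/\sqrt k$. ∎
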